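# Metastability in a stochastic hybrid neural network with steep gain: sharp limits of the WKB approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural populations are often modeled at high gain, where the firing rate function is close to a step. Bressloff and Newby described such populations by a velocity jump Markov process. They used a WKB approximation to estimate the mean time of escape from a metastable state when the gain $\gamma$ is fixed and the ratio $\epsilon$ of spiking to synaptic time constants is small. In this paper we determine how large the gain can become before their estimate fails. We treat escape from the low activity state of the one-population sigmoid model as $\epsilon\to0$ and $\gamma\to\infty$, with the threshold $\kappa$ and the maximal rate fixed. For $\gamma\kappa=s\log(1/\epsilon)$ with $s>0$ fixed, we prove that the estimate, including its prefactor, is accurate to within a power of $\epsilon$ if and only if $s\le1/3$. For larger $s$ it is too large by a stretched exponential factor, whose logarithm we find to leading order. The WKB barrier height by itself remains correct if and only if $\gamma\epsilon\to0$. When $\gamma\epsilon$ has a finite positive limit, the true barrier is strictly higher and is given by a minimization over integers. The number of active neurons during escape then converges in measure to an explicit staircase.

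## 1. Introduction

Recurrent excitation allows a population of neurons to support both a quiescent and an active state. Fluctuations in spiking cause rare transitions between the two, and the mean waiting time for a transition measures how long the population can hold its state. Much of the deterministic theory of such networks is carried out at high gain, with the sigmoid firing rate function replaced by a step [2]. It is therefore important to know whether the stochastic theory survives in the same limit.

Bressloff and Newby [5] extended the neural master equation [7] by coupling the number $N(t)$ of active neurons to a synaptic current $U(t)$. For one population with unit weight, $\dot U=N-U$ between jumps, while $N$ increases by one at rate $F(U)/\epsilon$ and decreases by one at rate $N/\epsilon$. Here

$$F(u)=\frac{F_0}{1+e^{-\gamma(u-\kappa)}}.\tag{1.1}$$

Suppose that the mean-field equation $\dot u=F(u)-u$ has a stable low state $u_-$ and an unstable state $u_*$. Using a WKB approximation and matched asymptotics, they obtained an estimate $T_{\rm WKB}$ of the mean time $T$ to pass from $u_-$ to $u_*$. It consists of an explicit prefactor multiplying $e^{\Phi_*/\epsilon}$, where

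$$\Phi_*=\int_{u_-}^{u_*}\Big(1-\frac{F(u)}u\Big)du.$$

The Hamiltonian behind this calculation was later derived from path integrals [3, 6]. It has been connected [4] with the large deviation theory of hybrid systems [8, 12], which also extends to multiscale reaction networks [18]. Metastability has been treated rigorously for other piecewise deterministic processes [13, 14], and large deviations have been established for classes of jump processes with vanishing rates [1]. The closest formal calculations concern gene switches, where mRNA plays the role of $N$ [11, 16]. In particular, the effect of a finite mRNA lifetime on the action is computed in [11]. A different failure of time-scale separation, in an excitable system, is described in [17]. As far as we know, the range of gains over which the estimate of [5] holds has not been determined, even formally.

In this paper we find that range, and the laws that replace the estimate outside it. Fix $0<\kappa<F_0$ and let $\epsilon\to0$, $\gamma\to\infty$. Write $L=\log(1/\epsilon)$, and let $f=F_0e^{-\gamma\kappa}$, which is asymptotically the resting firing rate. The prediction of [5] becomes

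$$\log T_{\rm WKB}=\frac{\Phi_*}\epsilon+\frac1{\gamma^2f}+O(\gamma),\qquad \Phi_*\to\kappa.\tag{1.2}$$

We prove three formulas. If $\epsilon/(\gamma f)^2\to0$, then

$$\log T=\frac{\Phi_*}\epsilon+\frac1{\gamma^2f}-\Big(\frac2{81}+o(1)\Big)\frac{\epsilon}{\gamma^4f^3}+O(L).\tag{1.3}$$

If $\liminf\gamma\kappa/L>1/2$ and $\gamma\epsilon\to0$, then

$$\log T=\frac{\Phi_*}\epsilon+\Big(\frac43+o(1)\Big)\sqrt{\frac\gamma\epsilon}\,\Big(\kappa-\frac L{2\gamma}\Big)^{3/2}.\tag{1.4}$$

Finally, with no restriction on the relative sizes of $\gamma$ and $1/\epsilon$,

$$\log T\sim\frac{\mathcal A(\gamma\epsilon)}\epsilon,\qquad \mathcal A(\beta)=\int_0^\kappa\min_{n\in\mathbb N,\ n>u}\Big[\frac n{n-u}+\beta n\Big]du.\tag{1.5}$$

Thus the full WKB estimate fails at a gain that is only logarithmic in $1/\epsilon$, whereas its barrier height survives until $\gamma$ is of order $1/\epsilon$.

In §2 we describe the model and develop two comparison methods, one for each direction of inequality. We use them to prove (1.3) in §3. In §4 we prove (1.4) and (1.5), and identify the escape path.

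Three remarks delimit what is claimed.

(i) All results concern the one-population model started with $U=u_-$ and $N=0$. They do not contradict the fixed-gain asymptotics of [5].

(ii) The bounds are rigorous and are proved for the jump process itself. They do not resolve factors in $T$ that are powers of $\epsilon$.

(iii) Our trial functions are deformations of the Poisson and geometric eigenvectors found in [5]. Time reversal with respect to an excessive measure is classical [15]; see [9] for time reversal of hybrid systems. Perturbed exponential test functions are also a standard tool [10]. The work here lies in finding trial functions for which the two bounds agree when the gain diverges.

## 2. One-population model and bounds on the mean exit time

The process $(U,N)$ takes values in $[0,\infty)\times\{0,1,\dots\}$ and has generator

$$\mathcal Lh=(n-u)\partial_uh+\frac{F(u)}\epsilon[h(u,n+1)-h(u,n)]+\frac n\epsilon[h(u,n-1)-h(u,n)].\tag{2.1}$$

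A general weight $w>0$ reduces to this case on replacing $(u,\gamma,\kappa)$ by $(u/w,w\gamma,\kappa/w)$. We call the two kinds of jump births and deaths. Let $\tau_y$ be the first time that $U\ge y$, so that $T=\mathbb E_{u_-,0}\,\tau_{u_*}$.

All limits are taken along sequences with $\epsilon\to0$ and $\gamma\to\infty$, and inequalities are asserted sufficiently far along the sequence. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $\epsilon,\gamma,u,n$.

### 2.1. The WKB prediction at high gain

Introduce the functions

$$\Gamma=\frac uF=\frac u{F_0}+\frac{ue^{-\gamma u}}f,\qquad q=\log\Gamma,\qquad p=1-\frac1\Gamma,\qquad m=u\Gamma,\qquad \omega=\gamma+\frac1u.$$

The WKB potential is $\Phi_0(u)=\int_{u_-}^up$, and $\Phi_*=\Phi_0(u_*)$.

Since $F$ is convex and then concave, it has at most three fixed points. We have $F(0)\sim f$ and $F'=o(1)$ on $[0,\kappa/2]$, so $u_-\sim f$. The identity $F(\kappa+x/\gamma)=F_0/(1+e^{-x})$ gives $u_*=\kappa+O(1/\gamma)$, and the third fixed point tends to $F_0$. It follows that $\Phi_*\to\kappa$ and that

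$$F(u)\asymp fe^{\gamma u}\quad\text{on }[0,u_*].\tag{2.2}$$

Moreover $q'=1/u-\gamma(1-F/F_0)$, so $-q'\asymp\gamma$ on $[\kappa/2,u_*]$. Treating the intervals on either side of $\kappa/2$ separately, we find that on $(u_-,u_*)$

$$u-F=up\asymp\min\{u-u_-,\ \gamma(u_*-u)\}.\tag{2.3}$$

On the same interval,

$$|q'|\le\omega,\qquad |q''|\le\omega^2,\qquad \omega m\ge\Gamma>1,\qquad (\omega\Gamma)'<0.\tag{2.4}$$

The last inequality holds because the logarithmic derivative of $\omega\Gamma$ is $\gamma[F/F_0-u/(u+1/\gamma)]$, while $F<u$ and $u+1/\gamma<F_0$. The explicit form of $\Gamma$ and (2.2) also give, for fixed $i\ge0$ and $j\ge1$,

$$\int_{u_-}^{u_*}\Gamma=\frac1{\gamma^2f}+O(1),\qquad \int_{u_-}^{u_*}\Gamma^3\sim\frac2{27\gamma^4f^3},\qquad \int_{u_-}^{u_*}(1+\gamma u)^i\Gamma^j=O\Big(\frac1{\gamma^{j+1}f^j}\Big).\tag{2.5}$$

The estimate of [5, §§3.2–3.4] is

$$\frac1{T_{\rm WKB}}=\frac{F(u_*)}\pi\sqrt{\Phi_0''(u_-)|\Phi_0''(u_*)|}\ \exp\Big(-\frac{\Phi_*}\epsilon-\int_{u_-}^{u_*}\Phi_1'\Big).$$

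Here, with $\psi_n=e^{-u}u^n/n!$,

$$\Phi_1'=\frac{\sum_n\Gamma^n[(n-u)\psi_n]'}{\sum_n\Gamma^n(n-u)\psi_n}=\Gamma-1+\frac1u.$$

The second equality follows from $[(n-u)\psi_n]'=[(n-u)^2/u-1]\psi_n$, since $\Gamma^n\psi_n$ is proportional to a Poisson distribution of mean $m$. As $\Phi_0''(u_-)\sim1/f$ and $|\Phi_0''(u_*)|\asymp\gamma$, this gives (1.2).

The following interpretation is not used in the proofs, but it explains them. On the WKB path about $m(u)$ neurons are active, each for a time of order $\epsilon\Gamma$. The rates change over a time of order $1/(\omega m)$. The ratio of the two times is

$$\zeta=\epsilon\omega m\Gamma=\epsilon(1+\gamma u)\Gamma^2.\tag{2.6}$$

It is $\zeta$, rather than $\epsilon$, that measures the separation of time scales during an escape.

### 2.2. Poisson trial densities and lower bounds

Let $u_-<a<b\le u_*$ with $a\le1/2$. Call a positive function $\Lambda$ on $[a,b]$ *admissible* if it is Lipschitz and nondecreasing, and

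$$D:=(u-\Lambda)(1-F/\Lambda)-\epsilon\ge0.$$

This forces $F<\Lambda<u$. Given such a function, set

$$g=\frac{\epsilon\Lambda'}\Lambda,\qquad c_n=gn+\frac D{n-u}\quad(n>u),\qquad \mu=\inf_{n\in\mathbb N,\ n>u}c_n\ \ge\ 2\sqrt{gD},$$

and define

$$J(u)=\frac1\epsilon\int_a^u\Big(1-\frac F\Lambda+\mu\Big),\qquad V(u,n)=\frac{D-(n-u)(\mu-gn)}\epsilon.\tag{2.7}$$

For $n>u$ we have $\epsilon V=(n-u)(c_n-\mu)\ge0$. For $n\le u$ we also have $V\ge0$, since $\mu\ge gu\ge gn$.

Consider the trial density $\phi_n(u)=e^{-J(u)}\Lambda(u)^n/n!$ and its flux $I(u,n)=|n-u|\phi_n(u)$. Introduce a reversed process with velocity $u-n$, birth rate $\Lambda/\epsilon$ and death rate $nF/(\epsilon\Lambda)$. The total jump rates of the original and reversed processes are

$$R=\frac{F+n}\epsilon,\qquad \widehat R=\frac{\Lambda+nF/\Lambda}\epsilon.$$

Between jumps of the original process, (2.7) gives

$$\frac d{dt}\log I=-1+(n-u)\Big(\frac{n\Lambda'}\Lambda-J'\Big)=V+\widehat R-R.\tag{2.8}$$

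At a jump, the forward and reversed rates balance:

$$\phi_nF=\phi_{n+1}\frac{(n+1)F}\Lambda,\qquad \phi_{n+1}(n+1)=\phi_n\Lambda.\tag{2.9}$$

A *crossing* is a piece of trajectory that starts at $U=a$, ends at $U=b$, and lies in $(a,b)$ in between. Almost surely $U$ is strictly monotone between the jumps of a crossing. The crossing is therefore specified by its successive counts $n_0,\dots,n_j$ and the positions $x_1,\dots,x_j$ of its jumps. Its probability density in these positions is

$$e^{-\int R\,dt}\prod_{i=1}^j\frac{\text{rate of }n_{i-1}\to n_i\text{ at }x_i}{|n_{i-1}-x_i|}.$$

The density of the reversed path under the reversed process has the same form, with $\widehat R$, the reversed rates, and denominators $|n_i-x_i|$. By (2.8) and (2.9), the first density multiplied by $I(a,n_0)e^{\int Vdt}$ equals the second multiplied by $I(b,n_j)$. The reversed paths from a given initial state have total probability at most one. Hence

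$$\sum_{n\ge1}I(a,n)\,\mathbb E_{a,n}\big[e^{\int Vdt};\ U\text{ reaches }b\text{ before returning to }a\big]\le\sum_{n>b}I(b,n)\le Ce^{-J(b)}.\tag{2.10}$$

It remains to count the upward passages through $a$. Since $a<1$, a downward passage requires $N=0$. Each upward passage therefore terminates an episode that begins with a jump $0\to1$ below $a$ and lasts until $N=0$ or $U=a$. Such episodes begin at rate at most $F(a)/\epsilon$.

During an episode the birth rate is at most $F(a)/\epsilon$, so $\sum_{i=0}^{N-1}i!/F(a)^i$ is a supermartingale with initial value one. The episode thus reaches count $n$ with probability at most $F(a)^{n-1}/(n-1)!$. Consequently the expected number of upward passages with count $n$ before time $t$ is at most

$$\frac t\epsilon\,\frac{F(a)^n}{(n-1)!}\le\frac{2t}\epsilon I(a,n).$$

Combining this with (2.10) by the strong Markov property gives the following estimate.

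**Lemma 2.1.** *For any admissible $\Lambda$ and any $t>0$,*

$$\mathbb E_{u_-,0}\sum_{\text{crossings begun before }t}e^{\int Vdt}\le\frac{Ct}\epsilon e^{-J(b)}.\tag{2.11}$$

*In particular, $\log T\ge J(b)-L-O(1)$.*

The last assertion holds because $V\ge0$, so the right side of (2.11) bounds $\mathbb P(\tau_{u_*}\le t)$.

### 2.3. Adjoint subsolutions and upper bounds

Define the cost of reaching a level $y$ from $(x,n)$ by

$$\mathcal C(x,n;y)=-\log\mathbb E_{x,n}e^{-\epsilon\tau_y}.$$

Since $F$ is increasing, two copies of the process can be coupled so as to preserve $U\le\widetilde U$ and $N\le\widetilde N$. When the counts agree, let deaths occur together, and let each birth in the lower copy be accompanied by one in the upper copy. Thus $\mathcal C$ is nonincreasing in $x$ and $n$, and the strong Markov property gives

$$\mathcal C(x,n;y')\le\mathcal C(x,n;y)+\mathcal C(y,0;y'),\qquad x\le y\le y'.\tag{2.12}$$

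Now divide time using an independent Poisson clock of rate $\epsilon$. Whatever the past, $U\ge u_*$ occurs in the next interval with probability at least $e^{-\mathcal C(0,0;u_*)}$. Wald's identity yields

$$\log T\le L+\mathcal C(0,0;u_*).\tag{2.13}$$

To bound the cost, write $\mathcal H[S]=e^{-S}\mathcal Le^S$. Suppose that $S(u,n)$ is $C^1$ in $u$, is bounded above, and satisfies $\mathcal H[S]\ge\epsilon$ for $x_0\le u\le y$ and all $n$. We call such an $S$ a *subsolution on $[x_0,y]$*. Then $e^{S-\epsilon t}$, stopped when $U$ leaves $[x_0,y)$, is a bounded submartingale. An exit through $x_0$ requires $N\le x_0$, and is impossible if $x_0=0$. Optional stopping gives

$$e^{S(x,n)}\le\max_{j\le x_0}e^{S(x_0,j)}+e^{-\mathcal C(x,n;y)}\sup_je^{S(y,j)},$$

with the first term absent when $x_0=0$. This proves our second comparison result.

**Lemma 2.2.** *Let $S$ be a subsolution on $[x_0,y]$ and let $x_0\le x<y$. If $x_0=0$, or if $S(x,n)\ge1+\max_{j\le x_0}S(x_0,j)$, then*

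$$\mathcal C(x,n;y)\le\sup_jS(y,j)-S(x,n)+1.$$

## 3. Metastable states at moderate gain

Set

$$\eta=\frac\epsilon{(\gamma f)^2},\qquad \theta=\frac\epsilon{\gamma^4f^3}.$$

Except where stated otherwise, we assume in this section that $\eta\to0$. Then $\gamma=O(L)$, $\epsilon\gamma/f\to0$, and $\zeta=O(\eta)$ uniformly on $(u_-,u_*)$. For a large constant $K$, put

$$a=u_-+K\sqrt{\epsilon\gamma f},\qquad b=u_*-K\sqrt{\epsilon/\gamma}.\tag{3.1}$$

Equation (2.3) shows that

$$up^2\ge cK^2\epsilon\gamma\quad\text{on }[a,b],\tag{3.2}$$

with $c$ independent of $K$. For fixed $K$ it also gives

$$\int_a^b\frac\omega p=O(L),\qquad \int_a^bp=\Phi_*-O(\epsilon\gamma).\tag{3.3}$$

Finally, $\Gamma=O(1)$ on $[u_-,a]\cup[b,u_*]$, so (2.5) remains valid with limits $a,b$.

### 3.1. Correction of the quasistationary density

The WKB density corresponds to $\Lambda=u$. We take instead

$$\Lambda=u(1-\rho-\sigma),\qquad \rho=\epsilon\Gamma^2,\qquad \sigma=\frac{2\epsilon}{up}.$$

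By (2.4) and (3.2), for large $K$,

$$\rho\le\zeta,\qquad |u\rho'|\le2\zeta,\qquad \frac\sigma p=O(1/\gamma),\qquad |u\sigma'|=\frac{2\epsilon|1-F'|}{up^2}\le\frac14.$$

Also $\rho/p\le2\rho+4\epsilon/p=o(1)$. Thus $\Lambda$ is increasing, and $1-F/\Lambda\ge p-\rho-\sigma\ge p/2$. Since $u\sigma p/2=\epsilon$, it follows that

$$D\ge u\rho\,(1-F/\Lambda)\ge0.$$

Hence $\Lambda$ is admissible.

We also have $\sigma+|u\sigma'|=O(1/\Gamma)$. This is clear where $\Gamma\le2$. Elsewhere $p\ge1/2$, so that $\Gamma(\sigma+|u\sigma'|)\le C\epsilon\gamma/F\to0$. Therefore

$$\frac{gD}{\epsilon^2\Gamma^2}\ge\frac{u\Lambda'}\Lambda\Big(1-\frac F\Lambda\Big)=1-u\rho'+O(\zeta^2+1/\Gamma).$$

Using $\mu\ge2\sqrt{gD}$ and $\sqrt{1+x}\ge1+x/2-x^2$ for $x\ge-1$, we obtain

$$\frac\mu\epsilon\ge2\Gamma-\frac23\epsilon u(\Gamma^3)'-O(1+\Gamma\zeta^2).$$

On the other hand, expanding $(1-\rho-\sigma)^{-1}$ gives

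$$\frac1\epsilon\Big(1-\frac F\Lambda\Big)=\frac p\epsilon-\Gamma-\epsilon\Gamma^3+O\Big(\Gamma\zeta^2+\frac\omega p\Big).$$

Add these two expressions and integrate by parts. The cubic terms combine to $-\frac\epsilon3\int\Gamma^3+O(\epsilon)$, and $\int\Gamma\zeta^2=O(\eta\theta)$ by (2.5). Lemma 2.1 and (3.3) now yield

$$\log T\ge\frac{\Phi_*}\epsilon+\frac1{\gamma^2f}-\Big(\frac2{81}+o(1)\Big)\theta-O(L).\tag{3.4}$$

### 3.2. Construction of the adjoint subsolution

This subsection does not require $\eta\to0$. On $(u_-,u_*)$ put $v=m-u=mp$ and $\chi=\epsilon\omega\Gamma/p^2$, and define

$$r_0=\epsilon v\Gamma',\qquad r_1=\frac{20\epsilon\omega\Gamma}p,\qquad r=r_0+r_1,\qquad \alpha=4\epsilon\omega\Gamma,$$

$$z=\frac{20\omega}p-\epsilon uv(\Gamma')^2+\omega m\zeta^{3/2}.$$

Let $W$ be an antiderivative of $z+(q+r)m'$, and take

$$S(u,n)=\frac{\Phi_0}\epsilon+W+(q+r)k-\alpha k^2,\qquad k=n-m.\tag{3.5}$$

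The function $r$ corrects the geometric eigenvector $\Gamma^n$, and the quadratic term confines $n$ near $m$. We estimate $\mathcal H[S]$ at a point where $\zeta$ and $\chi$ are at most a small constant $\delta_0$.

First,

$$\partial_uS=p/\epsilon+z+(q'+r'+2\alpha m')k-\alpha'k^2.\tag{3.6}$$

A birth changes $S$ by $q+r-\alpha(2k+1)$, and a death changes it by $-q-r+\alpha(2k-1)$. Apply $e^x\ge1+x$ to the terms containing $\alpha$. Then use

$$(n-u)p-F-n=-u-\frac n\Gamma,\qquad \frac n\Gamma=u+\frac k\Gamma,\qquad n-u=v+k,$$

together with $\alpha'<0$ and $2(\cosh r-1)\ge r^2$. The result is

$$\mathcal H[S]\ge P_0+P_1k+P_2k^2+4\omega e^{-r}(2k^2-k),\tag{3.7}$$

where

$$\begin{aligned}
P_0&=vz+ur^2/\epsilon-8\omega m\cosh r,\\
P_1&=z+v(q'+r'+2\alpha m')+\frac{e^{-r}-1}{\epsilon\Gamma}-16\omega m\sinh r,\\
P_2&=q'+r'+2\alpha m'-u|\alpha'|.
\end{aligned}$$

From (2.4) we have $|m'|\le2\omega m$, $|v'|\le3\omega m$, $|p'|\le\omega$ and $|\Gamma''|\le2\omega^2\Gamma$. Also $|\omega'|\le\omega^2$. These imply

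$$|r_0|\le\zeta,\qquad r_1\le20\chi,\qquad mr_1^2=400\zeta\chi,$$

$$|r_0'|+|\alpha m'|+u|\alpha'|\le C\omega\zeta,\qquad |r_1'|\le\frac{3\omega r_1}p=60\omega\chi.\tag{3.8}$$

Because $n$ is a nonnegative integer,

$$|k|\le\tfrac32k^2+m.\tag{3.9}$$

For $m\ge1/3$ this follows from $|k|\le\frac32k^2+\frac16$. For $m<1/3$, either $k=-m$ or $k\ge2/3$. Thus $2k^2-k\ge k^2/2-m$, and for small $\delta_0$,

$$P_2k^2+4\omega e^{-r}(2k^2-k)\ge\tfrac34\omega k^2-5\omega m.\tag{3.10}$$

In $P_1$, the terms $20\omega/p+vq'$ cancel $-r/(\epsilon\Gamma)$ exactly. The remainder of the exponential is controlled by $r^2/(\epsilon\Gamma)\le2\omega m\zeta+800\omega\chi$. Hence (3.8) gives $|P_1|\le C\omega[m(\zeta+r_1)+\chi]$. Apply Young's inequality to the first part and (3.9) to the second. For small $\delta_0$,

$$|P_1k|\le\tfrac34\omega k^2+2\omega m+C\omega m^2\zeta^2.\tag{3.11}$$

In $P_0$, the negative term of $vz$ cancels $ur_0^2/\epsilon$, while $2u|r_0|r_1/\epsilon\le40\zeta\omega m$. Therefore

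$$P_0\ge10\omega m+\omega mv\zeta^{3/2}.\tag{3.12}$$

Substituting (3.10)–(3.12) into (3.7), and decreasing $\delta_0$ once more, gives

$$\mathcal H[S]\ge\omega m\big[3+v\zeta^{3/2}-C(v+u)\zeta^2\big]\ge\omega m\ge1.$$

We have proved the following.

**Lemma 3.1.** *There is a constant $\delta_0>0$ such that (3.5) is a subsolution on every closed subinterval of $(u_-,u_*)$ on which $\zeta,\chi\le\delta_0$.*

We shall also need the increment of $W$ on such an interval. Since $m'=\Gamma+u\Gamma'$, we have $qm'=(qm-m)'+\Gamma$ and $r_0m'-\epsilon uv(\Gamma')^2=\epsilon v\Gamma\Gamma'$. Moreover $|r_1m'|\le40\zeta\omega/p$. Thus

$$W'=(qm-m)'+\Gamma+\epsilon u\Big(\frac{\Gamma^3}3-\frac{\Gamma^2}2\Big)'+O\Big(\frac\omega p+\omega m\zeta^{3/2}\Big).\tag{3.13}$$

### 3.3. Boundary layers and the mean exit time

Near the fixed points $\chi$ is not small, and we use a simpler function. For $\epsilon\le\lambda\le1$, let

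$$\widetilde S=\lambda u/\epsilon+\lambda\min(n,n_0),\qquad n_0=\lceil3(F_0+1)/\lambda\rceil.$$

For $n<n_0$ we have $\epsilon\mathcal H[\widetilde S]\ge\lambda(F-u)+\lambda^2F/2$. For $n\ge n_0$ and $u\le u_*$, we have $\epsilon\mathcal H[\widetilde S]\ge n\lambda^2/3-\lambda u\ge\lambda$. Suppose that

$$\lambda(F-u)+\lambda^2F/2\ge\epsilon^2\quad\text{on }[x_0,y]\subset[0,u_*],$$

and that either $x_0=0$ or $\lambda(x-x_0)\ge(F_0+1)\epsilon$. Since $\lambda n_0=O(1)$, Lemma 2.2 then gives

$$\mathcal C(x,0;y)\le\lambda(y-x)/\epsilon+O(1).$$

We apply this three times.

- Take $x_0=x=0$, $y=u_--2\epsilon$ and $\lambda=\epsilon$. Here $F-u\ge\epsilon$, and the cost is $O(1)$.
- Put $d=2K\sqrt{\epsilon\gamma f}$, so that $\epsilon\ll d\ll f$. Take $x_0=u_--d$, $x=u_--2\epsilon$, $y=u_-+d$ and $\lambda=8d/f$. Here $u-F\le d$ and $F\ge f/2$, and the cost is $O(\gamma)$.
- Put $d=K\sqrt{\epsilon/\gamma}$. Take $x_0=u_*-2d$, $x=b$, $y=u_*$ and $\lambda=C'\gamma d$ with $C'$ large. Here $u-F\le C\gamma d$ and $F\ge\kappa/2$, and the cost is $O(1)$.

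Writing $a'=u_-+2K\sqrt{\epsilon\gamma f}$, we conclude that

$$\mathcal C(0,0;a')=O(\gamma),\qquad \mathcal C(b,0;u_*)=O(1).\tag{3.14}$$

Between the layers we use (3.5) on $[a,b]$. Where $\Gamma\ge2$, we have $\chi\le4\epsilon\omega\Gamma=O(\epsilon/f)$. Where $\Gamma\le2$, (3.2) gives $\chi\le C/K^2$. Lemma 3.1 therefore applies for large $K$.

At $u=b$ we have $q+r=O(\sqrt{\gamma\epsilon})$ and $\alpha\ge4\gamma\epsilon$. Maximizing the quadratic in (3.5) gives

$$\sup_jS(b,j)\le\Phi_*/\epsilon+W(b)+O(1).\tag{3.15}$$

For later use, note that (3.15) and the second estimate in (3.14) require only $\gamma\epsilon\to0$.

On $[a,a']$ we have $\omega m=O(1)$, so (3.6) gives $\partial_uS(u,0)\ge p/\epsilon-O(1)$. Hence $S(a',0)-S(a,0)\ge c\gamma\ge1$. Also $S(a',0)\ge W(a')-O(1)$. Lemma 2.2 now shows that

$$\mathcal C(a',0;b)\le\Phi_*/\epsilon+W(b)-W(a')+O(1).$$

Integrate (3.13) from $a'$ to $b$, treating the third term by parts. All boundary terms are $O(1)$. By (2.5), $\epsilon\int\Gamma^2=o(1)$ and $\int\omega m\zeta^{3/2}=O(\sqrt\eta\,\theta)$. Together with (3.3), this gives

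$$W(b)-W(a')=\int_{a'}^b\Big(\Gamma-\frac\epsilon3\Gamma^3\Big)+o(\theta)+O(L)=\frac1{\gamma^2f}-\Big(\frac2{81}+o(1)\Big)\theta+O(L).$$

Equations (2.12), (2.13) and (3.14) then give the upper bound matching (3.4).

### 3.4. Results

Combining the two bounds and comparing with (1.2), we obtain the first main result.

**Theorem 3.2.** *Fix $0<\kappa<F_0$. Let $\epsilon\to0$ and $\gamma\to\infty$ with $\epsilon/(\gamma f)^2\to0$. Then (1.3) holds. Equivalently,*

$$\log\frac{T_{\rm WKB}}T=\Big(\frac2{81}+o(1)\Big)\frac{\epsilon\,e^{3\gamma\kappa}}{\gamma^4F_0^3}+O\Big(\log\frac1\epsilon\Big).$$

Thus, apart from logarithmic factors, the WKB estimate requires $\epsilon$ to be smaller than the *cube* of the resting rate. It can fail by a stretched exponential factor even though the time scales are still well separated, in the sense that $\zeta\to0$ uniformly.

For the parameters simulated in [5], namely $F_0=2$, $\gamma=4$, $\kappa=1$ and $w=1.15$, the quantity $2\theta/81$ is about $1.1\epsilon$ after rescaling. Its smallness is consistent with the agreement reported there.

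## 4. Metastable states at high gain

When $\zeta$ is large, the count can no longer follow the WKB profile $m(u)$. It becomes cheaper to activate fewer neurons and keep them active. Define

$$\ell_\beta(u,n)=\frac n{n-u}+\beta n,\qquad n>u.$$

The first term will be the cost of suppressing deaths, and the second the cost of births. We have $\mathcal A(\beta)=\int_0^\kappa\min_n\ell_\beta$, and $\min_n\ell_\beta\asymp1+\beta$ on $[0,\kappa]$.

The minimizer is explicit. Let $x_1(\beta)=0$, and for $i\ge2$ let $x_i(\beta)$ be the unique root in $(0,i-1)$ of

$$x=\beta(i-1-x)(i-x).$$

These roots increase strictly to infinity, and $\ell_\beta(u,i)=\ell_\beta(u,i-1)$ at $u=x_i(\beta)$. By convexity in $n$, the minimum is attained at

$$n_\beta(u)=\#\{i:x_i(\beta)\le u\},\tag{4.1}$$

and the minimizer is unique away from the points $x_i(\beta)$.

The function $\mathcal A$ is concave, hence continuous, on $(0,\infty)$. Minimizing over real $n$ shows that $\ell_\beta\ge(1+\sqrt{\beta u})^2$. This and dominated convergence give

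$$\mathcal A(\beta)\ge\kappa+\tfrac43\kappa^{3/2}\sqrt\beta+\tfrac12\kappa^2\beta,\qquad \mathcal A(0+)=\kappa,\qquad \lim_{\beta\to\infty}\frac{\mathcal A(\beta)}\beta=\int_0^\kappa\lceil u\rceil\,du.\tag{4.2}$$

We also write

$$\nu=(\gamma\epsilon)^{-1/2},\qquad u_c=\kappa-\frac L{2\gamma}.$$

By the *intermediate regime* we mean that $\nu\to\infty$ and $\liminf u_c>0$. These are the hypotheses of (1.4). In this regime constants may depend on $\liminf u_c$. The correction in (1.4) has order $\gamma\nu=\sqrt{\gamma/\epsilon}$, and each of $L$, $\gamma$, $\nu$ and $\epsilon^{-1/2}$ is $o(\gamma\nu)$.

### 4.1. Trial densities

First allow any relation between $\gamma$ and $\epsilon$. Take

$$a=\gamma^{-1/2}+\epsilon^{1/2},\qquad b=\kappa-a,\qquad \Lambda=\gamma F.\tag{4.3}$$

On $[a,b]$ we have $\Lambda\le\gamma F_0e^{-\sqrt\gamma}=o(a)$ and $\epsilon=o(a)$. Hence $D\sim u$ and $g\sim\gamma\epsilon$ uniformly. Thus $\Lambda$ is admissible, and

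$$c_n(u)=(1+o(1))\,[\ell_{\gamma\epsilon}(u,n)-1]\tag{4.4}$$

uniformly in $u$ and $n$. It follows that $\epsilon J(b)\sim\mathcal A(\gamma\epsilon)$. Lemma 2.1 gives

$$\epsilon\log T\ge(1-o(1))\,\mathcal A(\gamma\epsilon).\tag{4.5}$$

In the intermediate regime we need a finer choice:

$$a=K\sqrt\epsilon,\qquad b=u_*-K\sqrt\epsilon,\qquad \Lambda=\min\{F/\sqrt\epsilon,\ u-\sqrt\epsilon\}.$$

Here $f=o(\sqrt\epsilon)$. For large $K$, (2.3) therefore gives $u-F\ge(F_0+1)\sqrt\epsilon$ on $[a,b]$. On the first branch of the minimum, $D+\epsilon\ge\sqrt\epsilon(1-\sqrt\epsilon)\ge\epsilon$. On the second, $D+\epsilon=\sqrt\epsilon(\Lambda-F)/\Lambda\ge\epsilon$. Thus $\Lambda$ is admissible. Moreover,

$$\frac F\Lambda\le\frac Fu+\sqrt\epsilon\Big(1+\frac{2F}{u^2}\Big).$$

Since $F\le F_0\sqrt\epsilon$ on $[0,u_c]$, we have $\int_a^bF/u^2=O(1)$. Consequently $\int_a^b(1-F/\Lambda)\ge\Phi_*-O(\sqrt\epsilon)$.

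For fixed small $\delta>0$, we have $F/\sqrt\epsilon\le F_0e^{-\gamma\delta}$ on $[\delta,u_c-\delta]$. There $D\sim u$ and $g\sim\gamma\epsilon$, so $\mu\ge(2-o(1))\sqrt{\gamma\epsilon u}$. Elsewhere $\mu\ge0$. Applying Lemma 2.1 and letting $\delta\to0$ gives

$$\log T\ge\frac{\Phi_*}\epsilon+\Big(\frac43-o(1)\Big)\gamma\nu\,u_c^{3/2}.\tag{4.6}$$

### 4.2. Staircase trajectories

Let $0=x_1<\dots<x_j\le y\le u_*$ satisfy $x_i-x_{i-1}\ge i\epsilon$. Put $n(u)=\#\{i:x_i\le u\}$, and suppose that $n(u)-u\ge c>0$ on $[0,y]$.

Start the process at $(0,0)$, where it remains until the first birth. Consider trajectories on which the $i$th birth occurs at a position $\xi_i\in[x_i-i\epsilon,x_i]$ for $2\le i\le j$, and no other jump occurs before $U=y$. Their count at level $u$ is some $\tilde n(u)\ge n(u)$. Their contribution to $\mathbb E_{0,0}e^{-\epsilon\tau_y}$ is exactly

$$\frac{F(0)}{F(0)+\epsilon^2}\int\exp\Big(-\frac1\epsilon\int_0^y\frac{\tilde n+F+\epsilon^2}{\tilde n-u}\,du\Big)\prod_{i=2}^j\frac{F(\xi_i)\,d\xi_i}{\epsilon(i-1-\xi_i)}.$$

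The initial factor is at least $F(0)$. Replacing $\tilde n$ by $n$ can only decrease the exponential. Since $F'/F\le\gamma$, the $i$th integral is then at least $F(x_i)e^{-i\gamma\epsilon}$.

By (2.2), $-\log F(x_i)=\gamma(\kappa-x_i)+O(1)$ and $\int_0^yF=O(F(y)/\gamma)$. Also $\sum_i(\kappa-x_i)=j(\kappa-y)+\int_0^yn$. The strong Markov property at $(y,j)$ therefore gives

$$\mathcal C(0,0;u_*)\le\mathcal C(y,j;u_*)+\frac1\epsilon\int_0^y\ell_{\gamma\epsilon}(u,n(u))\,du+j\gamma(\kappa-y)+O\Big(j+\gamma\epsilon j^2+\frac{F(y)}{\gamma\epsilon}\Big).\tag{4.7}$$

Fix $\beta>0$. Apply (4.7) with $y=u_*$, using those points $x_i(\beta)$ that are less than $\kappa$. The hypotheses hold because $x_{i+1}(\beta)<i$ and $u_*\to\kappa$. By (2.13),

$$\epsilon\log T\le\int_0^\kappa\ell_{\gamma\epsilon}(u,n_\beta(u))\,du+o(1+\gamma\epsilon)\le\max\Big(1,\frac{\gamma\epsilon}\beta\Big)\mathcal A(\beta)+o(1+\gamma\epsilon).$$

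Pass to a subsequence on which $\gamma\epsilon\to\beta_0\in[0,\infty]$. If $0<\beta_0<\infty$, take $\beta=\beta_0$. Otherwise let $\beta\to\beta_0$ after taking the limit, and use (4.2). In every case,

$$\epsilon\log T\le(1+o(1))\,\mathcal A(\gamma\epsilon).\tag{4.8}$$

### 4.3. Matching in the intermediate regime

We now join a staircase to the subsolution of §3.2. For a large constant $K$, take

$$y=\kappa-\frac{\log\nu-K}\gamma=u_c+o(1),\qquad j=\lfloor\nu\sqrt y\rfloor+1,\qquad x_i=\frac{(i-1)^2}{\nu^2}.$$

Then $x_i-x_{i-1}=(2i-3)\gamma\epsilon\ge i\epsilon$ and $n(u)=\lfloor\nu\sqrt u\rfloor+1$. Since $u=o(n(u))$ uniformly,

$$\ell_{\gamma\epsilon}(u,n(u))\le1+(2+o(1))\frac{\sqrt u}\nu+\frac1{\nu^2}.$$

Also $j\asymp\nu$ and $F(y)\asymp1/\nu$. Thus (4.7) becomes

$$\mathcal C(0,0;u_*)\le\mathcal C(y,j;u_*)+\frac y\epsilon+j\log\nu+\Big(\frac43+o(1)\Big)\gamma\nu\,u_c^{3/2}.\tag{4.9}$$

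Let $b=u_*-K\sqrt{\epsilon/\gamma}$. On $[y,b]$ we have $\omega\asymp\gamma$ and $m\asymp\Gamma\asymp e^{\gamma(\kappa-u)}$, so $\zeta\le Ce^{-2K}$. Where $\Gamma\ge2$, we have $\chi=O(1/\nu)$. Where $\Gamma\le2$, (2.3) gives $\chi\le C/K^2$. Hence Lemma 3.1 applies on $[y,b]$ when $K$ is large.

On this interval $\int\omega m=O(\nu)$ and $\int\omega/p=O(\log\nu)$. The second and third terms of (3.13) are $O(\omega m)$. It follows that

$$W(b)-W(y)=-q(y)m(y)+O(\nu).$$

At $y$ we have $q=\log\nu+O(1)$, $m=O(\nu)$ and $\alpha=O(1/\nu)$. Therefore, uniformly for $0\le n\le j$,

$$S(y,n)=\frac{\Phi_0(y)}\epsilon+W(b)+n\log\nu+O(\nu).$$

In particular, $S(y,j)$ exceeds $\max_{n\le y}S(y,n)$ by more than one. Apply Lemma 2.2 with $x_0=x=y$, and use (3.15) and the second estimate in (3.14). This gives

$$\mathcal C(y,j;u_*)\le\frac{\Phi_*-\Phi_0(y)}\epsilon-j\log\nu+O(\nu).\tag{4.10}$$

The terms $j\log\nu$ cancel when (4.10) is substituted into (4.9). Finally, splitting the integral at $y/2$ and using (2.2),

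$$y-\Phi_0(y)=u_-+\int_{u_-}^y\frac Fu\,du=O\Big(\gamma F(y/2)+\frac{F(y)}\gamma\Big)=O(\epsilon\nu).$$

Equation (2.13) now yields

$$\log T\le\frac{\Phi_*}\epsilon+\Big(\frac43+o(1)\Big)\gamma\nu\,u_c^{3/2}.\tag{4.11}$$

### 4.4. The escape path

Suppose that $\gamma\epsilon\to\beta\in(0,\infty)$, and return to the choice (4.3). Consider the crossing that begins at the last visit to $a$ before $\tau_{u_*}$. For $a<u<b$, let $N^*(u)$ be the count when this crossing first reaches $u$.

Equations (4.5) and (4.8) show that $\epsilon[\log T-J(b)]\to0$. Fix $\delta>0$ and let $t=e^{J(b)+\delta/(2\epsilon)}$. Markov's inequality gives $\mathbb P(\tau_{u_*}>t)\to0$. By (2.11), the probability that some crossing begun before $t$ has $\int Vdt\ge\delta/\epsilon$ is at most $C\epsilon^{-1}e^{-\delta/(2\epsilon)}$. Hence $\epsilon\int Vdt\to0$ in probability on the final crossing.

When $n>u$, we have $\epsilon V\,dt=(c_n-\mu)\,du$. Since $V\ge0$, we may retain only the times at which $U$ attains a new maximum. This shows that

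$$\int_a^b\big[c_{N^*(u)}(u)-\mu(u)\big]du\to0\quad\text{in probability}.$$

On a compact subset of $(0,\kappa)$ that avoids the points $x_i(\beta)$, uniqueness of the minimizer and (4.4) give $c_n-\mu\ge c>0$ for all $n>u$ with $n\ne n_\beta(u)$. Such subsets exhaust $(0,\kappa)$ in measure. Therefore

$$\operatorname{Leb}\{u\in(a,b):N^*(u)\ne n_\beta(u)\}\to0\quad\text{in probability}.\tag{4.12}$$

### 4.5. Results

The bounds (4.5), (4.6), (4.8) and (4.11), together with (4.12), give the second main result.

**Theorem 4.1.** *Fix $0<\kappa<F_0$, and let $\epsilon\to0$ and $\gamma\to\infty$.*

*(a) In all cases, $\epsilon\log T\sim\mathcal A(\gamma\epsilon)$.*

*(b) If $\liminf\gamma\kappa/L>1/2$ and $\gamma\epsilon\to0$, then (1.4) holds.*

*(c) If $\gamma\epsilon\to\beta\in(0,\infty)$, then the count on the final crossing converges to the staircase (4.1), in the sense of (4.12).*

We can now read off the two limits of the WKB approximation. The first follows from part (a), (4.2) and $\Phi_*\to\kappa$. For the second, $\gamma\kappa=sL$ gives $f=F_0\epsilon^s$. Theorem 3.2 then applies for $s\le1/2$, and part (b) with (1.2) applies for $s>1/2$.

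**Corollary 4.2.** *Under the assumptions of Theorem 4.1, $\epsilon\log T-\Phi_*\to0$ if and only if $\gamma\epsilon\to0$. If $\gamma\kappa=s\log(1/\epsilon)$ with $s>0$ fixed, then*

$$\log\frac{T_{\rm WKB}}T=\begin{cases}O(\log(1/\epsilon)),&s\le\frac13,\\[4pt](1+o(1))\,\dfrac{2\,\epsilon^{1-3s}}{81\,\gamma^4F_0^3},&\frac13<s\le\frac12,\\[10pt](1+o(1))\,\dfrac{\epsilon^{-s}}{\gamma^2F_0},&s>\frac12.\end{cases}$$

As an example, take $\kappa=1/2$, $F_0=1$ and $\gamma=1/\epsilon$. Then $x_2(1)=2-\sqrt2>\kappa$, so the staircase has the single value $n=1$. The true exponent is

$$\lim_{\epsilon\to0}\epsilon\log T=\tfrac12+\log2,$$

whereas the WKB barrier tends to $1/2$. At a typical level below threshold just one neuron is active during the escape, while the WKB profile $m(u)$ calls for exponentially many.

## 5. Discussion

We have determined how far the one-population escape estimate of Bressloff and Newby extends toward the step-function limit. The obstruction comes from the small resting rate. To attain the WKB barrier, the population must briefly build up a count of order $1/(\gamma^2f)$, and the WKB prefactor is the first-order cost of doing so. The next order exceeds every power of $1/\epsilon$ once $f$ falls polynomially below $\epsilon^{1/3}$. When $f$ is polynomially below $\epsilon^{1/2}$, the expansion is replaced by the square-root law (1.4).

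For $\gamma$ of order $1/\epsilon$, the discreteness of the count enters the leading exponent. The function $\mathcal A$ connects two descriptions of the network. At $\beta=0$ it gives the WKB barrier. When $\gamma\epsilon\to\infty$, (4.2) gives

$$\log T\sim\gamma\sum_{i\ge0}(\kappa-i)_+.$$

This is also the leading behavior of $-\log\prod_{i<\kappa}F(i)$, the cost of successive births in the neural master equation, where the current equals the count. That equation corresponds to instantaneous synapses, yet the same cost appears here with slow ones.

Several questions remain. We have not determined the second term of $\log T$ in the window between the hypotheses of (1.3) and (1.4), which includes $\epsilon\asymp(\gamma f)^2$. Nor have we treated escape from the active state, or networks with inhibition, for which the monotone coupling of §2.3 is unavailable. The staircase result suggests that, at sufficiently high gain, the Hamiltonian rays of the two-population model should be replaced by an optimization over integer-valued activity schedules.
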